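\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\dTV}{d_{TV}}
\newcommand{\toD}{\overset{D}{\rightarrow}}

\title{The end of the Poisson regime for the $\mathbf f$-vector of high-dimensional random $\ell_\infty$ Vietoris--Rips complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We count the $k$-simplices of the uniform-norm Vietoris--Rips complex over a Poisson process in the unit cube, where the dimension $d$ tends to infinity, the radius is $o(1/d)$, and $k$ may depend arbitrarily on $d$. We find the exact range of $k$ to which Grygierek's Poisson limit theorem for fixed $k$ extends, with matching upper and lower bounds in total variation. At the end of this range the limit is compound Poisson and its jumps are powers of two. We also show that a diverging expectation guarantees a central limit theorem exactly up to a second, smaller threshold for $k$.
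\end{abstract}

\section{Introduction}

The $\mathbf f$-vector lists the numbers of faces of a simplicial complex by dimension. Limit theorems for random geometric complexes usually concern a fixed entry of this vector. In a high-dimensional space, this leaves out all faces whose dimension is comparable to that of the space.

We work in the model of Grygierek \cite{Gry19b}. The vertices form a Poisson process of intensity $t=t_d$ in $[-\frac12,\frac12]^d$. A set of vertices is a face if its diameter in the uniform norm is at most $\delta=\delta_d$. As in \cite{Gry19b}, we assume throughout that
\begin{equation}\label{eq:standing}
 d\to\infty\qquad\text{and}\qquad d\delta\to0 .
\end{equation}
Let $F_k$ be the number of $k$-simplices and $\widetilde F_k=(F_k-\E F_k)/\sqrt{\V F_k}$.

For fixed $k$, Grygierek proves a Poisson limit theorem if $\E F_k\to\theta\in(0,\infty)$ and a central limit theorem if $\E F_k\to\infty$. Both carry an additional growth condition, and he conjectures that it can be weakened or dropped. We determine how far along the $\mathbf f$-vector the two theorems hold without such a condition, and describe how they fail. From now on $k=k_d\ge1$ is an arbitrary sequence.

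\subsection{Main results}

Put
\[
 n=k+1,\qquad \lambda=t\delta^d,\qquad \lambda_*=(n!)^{1/n}(\delta/n)^{d/n}.
\]
The number $\lambda_*$ does not involve the intensity. It is the value of $\lambda$ at which about one $k$-simplex is expected. This is shown by the following form of the moment estimates of \cite{Gry19b}, in which the dependence on $k$ is explicit.

\begin{lemma}\label{lem:moments}
We have $\E F_k\sim(\lambda/\lambda_*)^n$ and $\V F_k\sim\Phi(\lambda)\,\E F_k$, where
\[
 \Phi(\lambda)=\sum_{j=0}^{n-1}\phi_j,\qquad
 \phi_j=\binom nj\frac{\lambda^j}{j!}\,q_j^d,\qquad
 q_j=1+\frac jn+\frac{2j^2}{n(n-j+1)} .
\]
\end{lemma}

When $\E F_k\to\theta$, there are three phases, according to whether $\lambda_*$ tends to zero, to a positive constant or to infinity. Only the first is Poissonian. We write $\cP(\theta)$ for a Poisson variable with mean $\theta$.

\begin{theorem}[Poisson Approximation]\label{thm:poisson}
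Assume \eqref{eq:standing} and $\E F_k\to\theta\in(0,\infty)$. Let
\[
 \beta=\lambda\Big[n\Big(1+\frac1n+\frac2{n^2}\Big)^d-(n-1)\Big(1+\frac1n\Big)^d\Big].
\]
Then
\[
 \frac{\theta e^{-\theta}}{1+\theta}-o(1)\le\frac{\dTV(F_k,\cP(\E F_k))}{1-e^{-\beta}}\le2\theta+o(1).
\]
Moreover, $F_k\toD\cP(\theta)$ if and only if $\lambda_*\to0$.
\end{theorem}

Our main result identifies the limit in the other two phases.

\begin{theorem}[Dyadic Limit Law]\label{thm:dyadic}
Assume \eqref{eq:standing} and $\E F_k\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[a)] Suppose that $\lambda_*\to c\in(0,\infty)$ and $d/k\to\gamma\in[0,\infty)$, and put $a=ce^\gamma$. Then
\[
 F_k\toD\sum_{m=0}^\infty2^mZ_m,\qquad
 \E Z_m=\theta e^{-(1+2\gamma)a}\,\frac{(\gamma a)^m}{m!},
\]
where the $Z_m$ are independent Poisson variables.
\item[b)] If $\lambda_*\to\infty$, then $\Prob(F_k=0)\to1$.
\end{enumerate}
\end{theorem}

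If $\lambda_*\to c>0$, then $d/k$ is bounded by Lemma \ref{lem:Phi}, so the two theorems describe all subsequential limits.

The powers of two arise as follows. A typical maximal $k$-simplex has an asymptotically Poisson number of vertices that can each be exchanged for one other point. These exchanges do not interfere with one another. The effect needs $\gamma>0$, that is, $k$ of the same order as $d$. The limit has mean $\theta e^{-a}<\theta$, because the rest of the expectation is carried by rare simplices of higher dimension.

The central limit theorem breaks down earlier.

\begin{theorem}[Gaussian Approximation]\label{thm:gauss}
Let $(k_d)$ and $(\delta_d)$ be given and assume \eqref{eq:standing}.
\begin{enumerate}
\item[a)] We have $\widetilde F_k\toD\cN(0,1)$ for every sequence of intensities with $\E F_k\to\infty$ if and only if $k\lambda_*\to0$.
\item[b)] Suppose that $k\lambda_*\to\infty$, $\lambda_*/k\to0$ and $\E F_k\to\infty$. Put
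\[
 T=\sqrt{k\lambda_*e^{d/k}}\;\log(k/\lambda_*).
\]
If $\liminf T^{-1}\log\E F_k>1$, then $\widetilde F_k\toD\cN(0,1)$. If $\limsup T^{-1}\log\E F_k<1$, then $\widetilde F_k\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\delta=d^{-2}$ and $k=\lfloor\alpha d\rfloor$ with $\alpha>0$, so that $\lambda_*\asymp d^{1-3/\alpha}$.

The Poisson limit theorem holds exactly for $\alpha<3$. At $\alpha=3$ the dyadic law appears, with $\gamma=1/3$ and $a=(3/e)^{2/3}$. For $\alpha>3$ there is no $k$-simplex with high probability, although $\E F_k\to\theta$.

The central limit theorem needs no growth condition exactly for $\alpha<3/2$. For $\alpha>3/2$ it sets in only when $\log\E F_k$ is of order $d^{1-3/(2\alpha)}\log d$.
\end{example}

\begin{remark}
For $k<d$ we have $k\lambda_*\le n\delta\to0$. Hence the conjecture of \cite{Gry19b}, which concerns fixed $k$, is true. For fixed $k$ the exact rate in Theorem \ref{thm:poisson} is
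\[
 \beta\asymp t^{-1/k}\big(q_1n^{-1/k}\big)^d,\qquad\text{where } q_1n^{-1/k}\le1 .
\]
The corresponding term in \cite{Gry19b} is $t^{-1/(2k)}$ times an exponentially growing factor. The bound there also contains $|\V F_k-\theta|$. No bound containing this term can cover the whole Poisson regime: since $\Phi(\lambda)\ge1+n\lambda$, the variance diverges as soon as $k\lambda_*\to\infty$.
\end{remark}

Edge counts in growing dimension were studied in \cite{GT16,Gry19a}. The closest later work that we know is by Bonnet, Hirsch, Rosen and Willhalm \cite{BHRW23}. They prove functional Gaussian and Poisson limit theorems, without rates, for fixed additive functionals of sparse $\ell_\infty$ graphs on the torus. These include $F_k$ for fixed $k$, where their central limit theorem assumes $(\E F_k)^{1/d}\to\infty$. Friedrich, G\"obel, Katzmann and Schiller \cite{FGKS23} let both the clique size and the dimension grow, and obtain expectations, concentration and the order of the clique number. For the clique number in fixed dimension see \cite{Pen02,Mul08}.

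Clusters of size $2^m$ are known from the augmented independent sets that Bohman and Hofstad \cite{BH24} use in the Erd\H os--R\'enyi graph. Describing rare events through their clusters is the principle of \cite{Ald89}.

Section \ref{sec:prelim} collects the tools that we quote. Section \ref{sec:reduction} reduces all statements to one random variable, the number of simplices that meet a typical simplex. Section \ref{sec:proofs} studies its mean and its distribution and then derives the theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Scaling and the Mecke formula}

We rescale so that the radius is $1$. Put $L=1/\delta$ and $Q=[0,L]^d$; by \eqref{eq:standing} we may assume $L\ge\max\{d,6\}$. Let $\eta$ be a stationary Poisson process of intensity $\lambda$ in $\RR^d$, and let $\eta_Q=\eta\cap Q$.

A \emph{clique} is a finite set of uniform diameter at most $1$. From now on a \emph{simplex} is a clique with $n$ points, and two simplices \emph{meet} if they share a vertex. Thus $F=F_k$ counts the simplices in $\eta_Q$. We write $\mu=\E F$ and $\sigma^2=\V F$, and $|\cdot|$ denotes volume or cardinality.

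The Mecke formula \cite[Theorem 4.4]{LP18} states that, for measurable $h\ge0$,
\[
 \E\sum_{S\subset\eta,\,|S|=m}h(S,\eta)=\frac{\lambda^m}{m!}\int_{(\RR^d)^m}\E\, h(x,\eta\cup x)\,dx .
\]

\subsection{Stein's method}

We use two standard facts, see \cite[Lemma 1.1.1]{BHJ92} and \cite[Lemma 2.4]{CGS11}. The total variation distance satisfies
\begin{equation}\label{eq:steinP}
 \dTV(F,\cP(\mu))\le\sup_{\|g\|_\infty\le1}\big|\E[\mu g(F+1)-Fg(F)]\big| .
\end{equation}
The Wasserstein distance satisfies
\begin{equation}\label{eq:steinN}
 d_W(\widetilde F,\cN(0,1))\le\sup_f\big|\E[f'(\widetilde F)-\widetilde Ff(\widetilde F)]\big|,
\end{equation}
where the supremum is over all $f$ such that $|f'|\le1$ and $f'$ is $2$-Lipschitz.

\section{Reduction to the cluster of a typical simplex}\label{sec:reduction}

Let $X=(X_1,\dots,X_n)$ be uniform among the ordered simplices with $X_1=0$, independently of $\eta$. We only use translation invariant properties of $X$, so its vertices are exchangeable. Define
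\[
 \Delta=\text{number of simplices in $\eta\cup X$ that meet $X$, including $X$ itself}.
\]
Define $\Delta_Q$ in the same way from $\eta_Q$ and an independent uniform simplex $X^Q$ in $Q$. The Mecke formula gives
\begin{equation}\label{eq:palm}
 \E[Fg(F)]=\mu\,\E g(F+\Delta_Q),\qquad\text{in particular}\qquad\sigma^2=\mu\,\E\Delta_Q .
\end{equation}

\begin{lemma}\label{lem:boundary}
Let $\kappa=(1-3\delta)^d$, so that $\kappa\to1$. For every non-decreasing $h\ge0$,
\[
 \kappa\,\E h(\Delta)\le\E h(\Delta_Q)\le\kappa^{-1}\E h(\Delta).
\]
\end{lemma}

\begin{proof}
The law of $X^Q$ is obtained by integrating $X+z$ over all $z$ with $X+z\subset Q$ and normalizing. These $z$ have volume between $(L-1)^d$ and $L^d$, so the normalizing constant lies in the same interval. Replacing $\eta_Q$ by $\eta$ can only increase the count, which gives the upper bound. For a set of $z$ of volume at least $(L-3)^d$, all points within distance $1$ of $X+z$ lie in $Q$, and the replacement changes nothing. This gives the lower bound.
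\end{proof}

\begin{lemma}\label{lem:redP}
Let $\rho=\mu\,(5/(L-1))^d$. For $z\in[0,1]$,
\begin{equation}\label{eq:pgf}
 \Big|\E z^F-\exp\Big(-\mu\,\E\frac{1-z^{\Delta_Q}}{\Delta_Q}\Big)\Big|\le\mu\rho .
\end{equation}
Furthermore,
\begin{equation}\label{eq:tv}
 \frac{\mu}{1+\mu}\big(\Prob(F=0)\Prob(\Delta_Q>1)-\rho\big)\le\dTV(F,\cP(\mu))\le2\mu\,\Prob(\Delta_Q>1).
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:tv} follows from \eqref{eq:steinP} and \eqref{eq:palm}.

Put $G(z)=\E z^F$ and $\psi(z)=\E z^{\Delta_Q-1}$. By \eqref{eq:palm}, $G'(z)=\mu\,\E[z^Fz^{\Delta_Q-1}]$. Condition on $X^Q$. Then $\Delta_Q$ depends only on the points in a cube $U$ of side $3$, so it is independent of the number $F'$ of simplices in $\eta_Q\setminus U$.

A simplex with a vertex in $U$ lies in the concentric cube of side $5$. Comparing volumes of translations shows that this cube contains at most $\rho$ simplices in expectation. Hence $F'\le F$ and $\Prob(F'\ne F\mid X^Q)\le\rho$.

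Both $\E[z^Fz^{\Delta_Q-1}\mid X^Q]$ and $G(z)\E[z^{\Delta_Q-1}\mid X^Q]$ therefore lie below $\E[z^{F'}z^{\Delta_Q-1}\mid X^Q]$ and within $\rho$ of it. It follows that
\begin{equation}\label{eq:ode}
 |G'(z)-\mu G(z)\psi(z)|\le\mu\rho .
\end{equation}
The function $H(z)=\exp(\mu\int_z^1\psi)$ is decreasing, and $|(GH)'|\le\mu\rho H$. Integration over $[z,1]$ gives $|1-G(z)H(z)|\le\mu\rho H(z)$, which is \eqref{eq:pgf}.

At $z=0$, \eqref{eq:ode} yields
\[
 \mu\Prob(F=0)-\Prob(F=1)\ge\mu\Prob(F=0)\Prob(\Delta_Q>1)-\mu\rho .
\]
The left side vanishes if $F$ is replaced by $\cP(\mu)$, so it is at most $(1+\mu)\dTV(F,\cP(\mu))$.
\end{proof}

Let $\Delta^*$ have the size-biased law of $\Delta$, that is, $\E h(\Delta^*)=\E[\Delta h(\Delta)]/\E\Delta$. The first half of the next lemma uses a zero-bias coupling \cite{GR97} and is close to the argument for subgraph counts in \cite{BKR89}.

\begin{lemma}\label{lem:redN}
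If $\Delta^*/\sigma\to0$ in probability, then $\widetilde F\toD\cN(0,1)$. If $\Delta^*/\sigma\to\infty$ in probability, then $\widetilde F\to0$ in probability.
\end{lemma}

\begin{proof}
For a simplex $S\subset\eta_Q$, let $D_S$ count the simplices that meet $S$. Deleting the vertices of $S$ leaves $F-D_S$ simplices. By the Mecke formula, $\E\sum_Sf(\widetilde F-D_S/\sigma)=\mu\,\E f(\widetilde F)$. Thus
\begin{equation}\label{eq:zero}
 \E[\widetilde Ff(\widetilde F)]=\frac1\sigma\,\E\sum_S\big(f(\widetilde F)-f(\widetilde F-D_S/\sigma)\big).
\end{equation}
For $f$ as in \eqref{eq:steinN}, the right side equals
\[
 \frac1{\sigma^2}\,\E\sum_{S\cap S'\ne\emptyset}\int_0^1f'(\widetilde F-vD_S/\sigma)\,dv .
\]
By \eqref{eq:palm}, the expected number of ordered pairs in this sum is $\sigma^2$. Apply the Mecke formula for each size of $S\cap S'$. This gives an exchangeable random pair $(S,S')$, independent of $\eta$, such that
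\[
 \E[\widetilde Ff(\widetilde F)]=\E\int_0^1f'\big(\widetilde F+(D''-vD)/\sigma\big)\,dv .
\]
Here $D$, $D'$ and $D''$ count the simplices in $\eta_Q\cup S\cup S'$ that meet $S$, $S'$ and $S\cup S'$, respectively. Both $D$ and $D'$ have the size-biased law of $\Delta_Q$, and $0\le D''-vD\le D+D'$. By \eqref{eq:steinN} and Lemma \ref{lem:boundary},
\[
 d_W(\widetilde F,\cN(0,1))\le4\,\E\min\{1,D/\sigma\}\le4\kappa^{-2}\,\E\min\{1,\Delta^*/\sigma\}.
\]

For the second claim, take $f(x)=\max\{-1,\min\{1,x\}\}$ in \eqref{eq:zero}. This gives
\[
 \E\min\{\widetilde F^2,|\widetilde F|\}\le\frac{\E\min\{2\sigma,\Delta_Q\}}{\E\Delta_Q}\le\kappa^{-2}\,\E\min\{1,2\sigma/\Delta^*\}.\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

Our asymptotic claims can be checked along subsequences. We may therefore assume that one of the following holds:
\[
 \text{(R1)}\quad d/n\to\infty,\qquad\qquad\text{(R2)}\quad d/n\to\gamma\in[0,\infty).
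\]
Under (R2) we have $n\to\infty$.

\subsection{Proof of Lemma \ref{lem:moments}: Expectation and Variance}

Being a clique is a condition on each coordinate separately. All volumes below are therefore $d$-th powers of one-dimensional volumes, and the $d$ coordinates of $X$ are independent.

For a non-empty clique $S\subset\RR$, let $u(S)=1-\operatorname{diam}S$ be its \emph{slack}. For cliques in $\RR^d$ we write $u_l(S)$ for the slack in coordinate $l$, and omit $l$ when one coordinate is fixed. We have
\begin{equation}\label{eq:extend}
 \big|\{y\in\RR^j:S\cup y\text{ is a clique}\}\big|=1+ju(S).
\end{equation}
Indeed, the part where the minimum of $S\cup y$ lies in $S$ has volume $1$, and the part where it equals a given $y_i$ has volume $u(S)$. In particular, the ordered cliques with $r$ points have volume $r$ modulo translations.

Fix a coordinate of $X$. Let $g_1,\dots,g_{n-1}$ be the gaps between consecutive order statistics, and let $g_0=u(X)$. Passing to gaps preserves volume for each ordering of the vertices. Hence $(g_0,\dots,g_{n-1})$ is uniform on $\{g\ge0:\sum g_i=1\}$, and the ordering is uniform and independent of the gaps. In particular,
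\begin{equation}\label{eq:beta}
 \E g_i^p=\frac{p!}{n(n+1)\cdots(n+p-1)} .
\end{equation}
The same formula with $r$ in place of $n$ holds for the slack $w$ of a uniform clique with $r$ points.

Consider two cliques in $\RR$ with $r$ common points and with $i$ and $j$ further points. By \eqref{eq:extend}, such configurations have volume
\begin{equation}\label{eq:V}
 V(r;i,j)=r\,\E[(1+iw)(1+jw)]=r+i+j+\frac{2ij}{r+1}
\end{equation}
modulo translations. If $S$ consists of $r=n-j$ prescribed vertices of $X$, then
\begin{equation}\label{eq:u}
 \E[1+ju(S)]=\frac{V(r;j,j)}n=q_j,\qquad \E u(S)^2=\frac rn\,\E[(1+jw)w^2]\le\frac9{r^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
The ordered simplices in $[0,L]$ have volume $n\,\E[L-1+g_0]=nL-n+1$. Hence $\mu=(\lambda/\lambda_*)^n(1-\delta+\delta/n)^d$.

By \eqref{eq:extend} and \eqref{eq:u}, the expected number of simplices in $\eta\cup X$ with exactly $j$ vertices outside $X$ is $\phi_j$, for $0\le j<n$. Thus $\E\Delta=\Phi(\lambda)$. Now use \eqref{eq:palm} and Lemma \ref{lem:boundary}.
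\end{proof}

We will need the inequalities
\begin{equation}\label{eq:q}
 \frac n{n-j}\le q_j\le n^{j/(n-1)},\qquad0\le j\le n-1 .
\end{equation}
The first follows from $2/(n-j+1)\ge1/(n-j)$. For the second, put $s=n-j+1\in[2,n+1]$ and $b=n^2+n-\frac14$. Then $nq_j=((s-n-\frac32)^2+b)/s$. The function $\log(x^2+b)$ is convex for $x^2\le b$, so $\log q_j$ is convex in $j$. Finally, $q_0=1$ and $q_{n-1}=n$.

\begin{lemma}\label{lem:Phi}
Suppose that $\lambda\le K^{1+d/n}\lambda_*$ for a constant $K\ge1$.
\begin{enumerate}
\item[a)] Under (R1), $n^2\lambda e^{9d/n}\to0$, $\Phi(\lambda)\to1$ and $\sum_{j\ge3}\phi_j=o(\lambda_*)$.
\item[b)] Under (R2), if $\lambda_*=o(n)$, then
\[
 \sum_{j>n/4}\phi_j=o(\min\{1,\lambda\}),\qquad\Phi(\lambda)\le\exp\big(2\sqrt{n\lambda e^{2d/n}}\big)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu=\lambda n^{d/(n-1)}$. By \eqref{eq:q} and $n^{1/(n-1)}\le2$,
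\[
 \phi_j\le\binom nj\frac{\nu^j}{j!},\qquad\lambda\le\nu\le Kn(2K/L)^{d/n}.
\]

a) Eventually $n\le d\le L$, so $n^2\nu e^{9d/n}\le L^{-(1-o(1))d/n}$. The claims follow from $\phi_j\le(n\nu)^j$ and $\lambda_*\ge L^{-2d/n}$.

b) Since $\lambda_*\ge(n/e)(Ln)^{-d/n}$, we have $\frac dn\log(Ln)\to\infty$. Also
\[
 \tfrac dn\log n=\tfrac dn\log d+\tfrac dn\log\tfrac nd\le\tfrac dn\log L+1 .
\]
Hence $\frac dn\log L\to\infty$ and $\nu=o(n)$. It follows that $\sum_{j>n/4}\phi_j\le2^n(4e\nu/n)^{n/4}$. This tends to zero, and it is $o(\lambda)$ because $\nu/\lambda=n^{O(1)}$.

For $j\le n/4$ we have $q_j\le1+2j/n$, so $\phi_j\le(n\lambda e^{2d/n})^j/(j!)^2$. Now use $\sum_jx^{2j}/(j!)^2\le e^{2x}$.
\end{proof}

\subsection{The cluster of a typical simplex}

A point $y$ \emph{conflicts} with $X_i$ if $\|y-X_i\|_\infty>1$. Let $A_0$ and $A_1$ be the sets of points with no conflict and with exactly one conflict.

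For non-empty $S\subset X$, the points that have no conflict with $S$ form a box $N(S)$ with sides $1+u_l(S)$. In particular, $A_0=N(X)$ has volume at least $1$. The set $A_1$ is the disjoint union of the sets $N(X\setminus\{X_i\})\setminus A_0$. Therefore
\begin{equation}\label{eq:A}
 \E|A_0|=(1+\tfrac1n)^d,\qquad\E|A_1|=n\big(q_1^d-(1+\tfrac1n)^d\big),\qquad\beta=\lambda\,\E|A_0\cup A_1|\ge\lambda .
\end{equation}

Let $n\ge2p+1$. Every point with at most $p$ conflicts lies in the box $B_p$ whose sides are $[x_{(n-p)}-1,\,x_{(p+1)}+1]$, where $x_{(i)}$ are the order statistics of the respective coordinate of $X$. The $l$-th side has length $1+\omega_l$, where $\omega_l\le1$ is a sum of $2p+1$ of the variables $g_i$. For fixed $p$, \eqref{eq:beta} gives
\begin{equation}\label{eq:omega}
 \E\omega_l=(2p+1)/n,\qquad\E\omega_l^2=O(n^{-2}).
\end{equation}

A single point of $\eta$ in $A_0$ creates $n$ new simplices, which inflates the variance. We therefore set these points aside. For $1\le j<n$, let $\Delta_j'$ count the simplices in $\eta\cup X$ that have exactly $j$ vertices outside $X$, none of them in $A_0$. Clearly $\E\Delta'_j\le\phi_j$. The next bound has no factor $n^j$, and this allows us to go past the point where the variance diverges.

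\begin{lemma}\label{lem:key}
For $1\le j\le n/4$, we have $\E\Delta_j'\le(4\lambda e^{7d/n})^j/j!$.
\end{lemma}

\begin{proof}
Let $S$ consist of $n-j$ prescribed vertices of $X$. By exchangeability,
\[
 \E\Delta_j'\le\binom nj\frac{\lambda^j}{j!}\,\E|N(S)\setminus N(X)|^j .
\]
Put $s_l=u_l(S)-u_l(X)$. Then $|N(S)\setminus N(X)|\le(\sum_ls_l)\exp(\sum_lu_l(S))$. The inequality $y^j\le j!\,(4/n)^je^{ny/4}$ for $y\ge0$ and the independence of the coordinates give
\[
 \E\Delta_j'\le\frac{(4\lambda)^j}{j!}\Big(\E e^{ju_1(S)+ns_1/4}\Big)^d\le\frac{(4\lambda)^j}{j!}\Big(\E e^{jg_0+ns_1/2}\Big)^d .
\]

Write $g_i=\xi_i/\sum_m\xi_m$ with independent standard exponential variables $\xi_i$. The sum is independent of $g$, so $\E[\xi_i/n\mid g]=g_i$. Jensen's inequality yields
\[
 \E\exp\Big(\sum_ib_ig_i\Big)\le\prod_i(1-b_i/n)^{-1},\qquad0\le b_i<n .
\]

Let $H_-$ and $H_+$ be the numbers of vertices of $X$ below and above all of $S$ in the first coordinate. They are independent of the gaps, and $s_1$ is the sum of the first $H_-$ and the last $H_+$ gaps. The event $\{H_-=h,\,H_+=h'\}$ forces $h+h'$ given ranks to belong to $X\setminus S$. Its probability is thus at most $x^{h+h'}$, where $x=j/n\le\frac14$. Consequently
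\[
 \E e^{jg_0+ns_1/2}\le\frac{\E2^{H_-+H_+}}{1-x}\le\frac1{(1-x)(1-2x)^2}\le e^{7x}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:critical}
Assume (R2), $\lambda\asymp\lambda_*$ and $\lambda\to c\in(0,\infty)$, and put $a=ce^\gamma$. Then $\Delta$ converges in distribution on $\mathbb N\cup\{\infty\}$ to a variable $\Delta_\infty$ with
\[
 \Prob(\Delta_\infty=\infty)=1-e^{-a},\qquad\Prob(\Delta_\infty=2^m)=e^{-(1+2\gamma)a}\frac{(2\gamma a)^m}{m!},\quad m\ge0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Volumes.} Let $g_{i,l}$ denote $g_i$ in coordinate $l$. By \eqref{eq:beta}, $\sum_lg_{i,l}\to\gamma$ and $\sum_lg_{i,l}^2\to0$ in probability for $i\in\{0,1,n-1\}$. Hence $|A_0|=\prod_l(1+g_{0,l})\to e^\gamma$ in probability.

A point that leaves $A_0$ in just one coordinate, by less than the gap at the opposite end of $X$, has exactly one conflict. Thus
\[
 |A_1|\ge|A_0|\sum_l\frac{g_{1,l}+g_{n-1,l}}{1+g_{0,l}} .
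\]
The right side tends to $2\gamma e^\gamma$ in probability, and $\E|A_1|\to2\gamma e^\gamma$ by \eqref{eq:A}. Therefore $|A_1|\to2\gamma e^\gamma$ in probability. It follows that $\eta(A_0)$ and $M=\eta(A_1)$ converge jointly to independent Poisson variables with means $a$ and $2\gamma a$.

\textbf{Step 2: No interference.} Fix $p\ge1$. Call two points \emph{incompatible} if their distance exceeds $1$ or if they conflict with a common vertex. Given $X$, let $y,y'$ be independent and uniform in $B_p$.

The probability that $|y_l-y_l'|>1$ is at most $\E\omega_l^2$. So is the probability that both points have a conflict in coordinate $l$.

In coordinate $l$, the point $y$ has at most $p$ conflicts, and it has at least one with probability at most $\E\omega_l$. By exchangeability it conflicts there with a given $X_i$ with probability at most $(p/n)\E\omega_l=O(n^{-2})$. Such events in two different coordinates are independent.

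By \eqref{eq:omega} and a union bound, $y$ and $y'$ are therefore incompatible with probability
\[
 O(dn^{-2})+O(n\cdot d^2\cdot n^{-4})=o(1).
\]
Given $X$, the expected number of incompatible pairs in $\eta\cap B_p$ is at most $(\lambda|B_p|)^2$ times the conditional probability of this event. Since $\E|B_p|\le e^{(2p+1)d/n}$ is bounded, with high probability there is no such pair.

\textbf{Step 3: Counting.} If $\eta(A_0)\ge1$, then $\Delta\ge n+1\to\infty$. By Lemmas \ref{lem:Phi} b) and \ref{lem:key},
\[
 \lim_{p\to\infty}\limsup_{d\to\infty}\Prob(\Delta_j'>0\text{ for some }j>p)=0 .
\]
It thus suffices to prove $\Delta=2^M$ on the following event: $\eta(A_0)=0$, $M<n$, $\Delta_j'=0$ for all $j>p$, and $\eta\cap B_p$ contains no incompatible pair.

On this event, a simplex that meets $X$ has $j\le p$ new vertices and omits $j$ vertices of $X$. Each new vertex conflicts with a non-empty set of omitted vertices and with no other vertex, so it lies in $B_p$. These $j$ sets are disjoint. Hence they are singletons and exhaust the omitted vertices. The simplex is therefore determined by a subset of $\eta\cap A_1$.

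Conversely, take any subset of $\eta\cap A_1$ and exchange each of its points for the vertex it conflicts with. The result is a simplex that meets $X$.
\end{proof}

\begin{lemma}\label{lem:nontrivial}
If $\lambda\asymp\lambda_*$, then $\Prob(\Delta>1)\sim1-e^{-\beta}$ and $\lambda\le\beta\le\lambda e^{5d/n}$. Moreover, $\beta\to0$ if and only if $\lambda_*\to0$.
\end{lemma}

\begin{proof}
Put $A=A_0\cup A_1$. For $n\ge3$ we have $A\subset B_1$, so
\[
 \E|A|^2\le(1+3\E\omega_1)^d\le e^{9d/n}.
\]
For $n=2$ the last bound holds because $|A|\le3^d$. Together with \eqref{eq:A}, this gives the bounds on $\beta$. If $\lambda\to0$, then $\lambda e^{9d/n}\to0$, by Lemma \ref{lem:Phi} a) under (R1) and trivially under (R2). This proves the last claim.

For the first claim we may assume $\lambda\to c\in[0,\infty]$. If $c=\infty$, both sides tend to $1$, since $|A_0|\ge1$. If $0<c<\infty$, then (R2) holds and $\beta\to(1+2\gamma)a$ by \eqref{eq:A}, so Lemma \ref{lem:critical} applies.

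Let $c=0$. The event $\{\Delta>1\}$ is the union of $\{\eta(A)>0\}$ and the events $\{\Delta_j'>0\}$ for $j\ge2$. Hence
\[
 \beta-\tfrac12\lambda^2\E|A|^2\le\Prob(\Delta>1)\le\beta+\sum_{j\ge2}\E\Delta'_j .
\]
We have seen that $\lambda^2\E|A|^2=o(\lambda)$. Under (R2), the last sum is $o(\lambda)$ by Lemmas \ref{lem:Phi} b) and \ref{lem:key}. Under (R1), it is $o(\lambda)$ by Lemma \ref{lem:Phi} a), because $\phi_2\le n^2\lambda^2e^{6d/n}$ for $n\ge3$. As $\beta\ge\lambda$, the proof is complete.
\end{proof}

We turn to the size-biased cluster.

\begin{lemma}\label{lem:biased}
We always have $\E\Delta^*\le e^{7(n+d)}\Phi(\lambda)$. Assume further (R2), $\lambda_*=o(n)$, $\lambda=O(\lambda_*)$ and $n\lambda\to\infty$, and put $J=\sqrt{n\lambda e^{d/n}}$. Then
\[
 \frac{\log\Delta^*}{J\log(n/J)}\to1\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
By the Mecke formula, $\Delta^*$ can be constructed as follows. Choose $I$ with $\Prob(I=j)=\phi_j/\Phi(\lambda)$. Given $I=j$, let $(Y,Y')$ be a uniform pair of simplices, modulo translations, that share a set $S$ of $n-j$ vertices. Take $\eta$ independent of these, and let $\Delta^*$ count the simplices in $\eta\cup Y\cup Y'$ that meet $Y$.

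Given $I=j$, the coordinates are independent. In each of them, both $Y$ and $Y'$ have density $(1+ju(S))/q_j$ with respect to the law of $X$.

\textbf{Step 1: A conditional moment bound.} A simplex counted by $\Delta^*$ consists of $i<n$ points of $\eta$ and a set $R$ of $n-i$ of the $n+j$ points of $Y\cup Y'$. One of $R\cap Y$ and $R\cap Y'$ has at least $(n-i)/2$ points; call it $R'$. The $i$ points of $\eta$ must form a clique with $R'$. By \eqref{eq:extend}, the expected number of choices for them is at most
\[
 \frac{\lambda^i}{i!}\Big(q_j^{-1}\,\E\big[(1+ju(S))(1+iu(R'))\big]\Big)^d,
\]
where $S$ and $R'$ are now read as sets of vertices of $X$. By the Cauchy--Schwarz inequality, \eqref{eq:u} and \eqref{eq:q}, the term in the large parentheses is at most
\[
 q_j^{-1}\Big(1+\frac{3j}{n-j}\Big)\Big(1+\frac{6i}{n-i}\Big)\le\Big(1+\frac{2j}n\Big)\Big(1+\frac{5i}n\Big)q_i .
\]
There are $\binom{n+j}{i+j}\le\binom{n+j}j\binom ni$ sets $R$. Summation over $i$ gives
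\begin{equation}\label{eq:cond}
 \E[\Delta^*\mid I=j]\le\binom{n+j}je^{2jd/n}\,\Phi(\lambda e^{5d/n}).
\end{equation}
Since $\Phi$ has degree less than $n$, this is at most $4^ne^{7d}\Phi(\lambda)$. The first claim follows.

\textbf{Step 2: Concentration of $I$.} Under the further assumptions, $J\to\infty$ and $J=o(n)$. For $j\le n/4$ we have $\log(q_{j+1}/q_j)=1/n+O((j+1)/n^2)$, so
\[
 \frac{\phi_{j+1}}{\phi_j}=\frac{J^2}{(j+1)^2}\,e^{O((j+1)/n)} .
\]
Fix $\varepsilon\in(0,\frac12)$. In the range $j\le n/4$, the terms $\phi_j$ thus decay at a fixed geometric rate as $j$ moves away from the interval $|j-J|\le\varepsilon J/2$. The terms with $j>n/4$ are negligible by Lemma \ref{lem:Phi} b). Hence $|I-J|\le\varepsilon J$ with high probability.

By Lemma \ref{lem:Phi} b), $\log\Phi(\lambda e^{5d/n})=O(J)$. Now \eqref{eq:cond} and Markov's inequality give, with high probability,
\[
 \log\Delta^*\le(1+\varepsilon)J\log(n/J)+O(J).
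\]

\textbf{Step 3: The lower bound.} Condition on $I=j$ with $|j-J|\le\varepsilon J$, and put $r=n-j$. Fix $y\in Y'\setminus Y$. By \eqref{eq:V}, the set $Y\cup\{y\}$ fails to be a clique in a given coordinate with probability
\[
 1-\frac{V(r+1;j,j-1)}{V(r;j,j)}=\frac{2j(n+1)}{(r+1)(r+2)\,nq_j}=O(j/n^2).
\]
So it is a clique in $\RR^d$ with probability $1-O(J/n)$. By Markov's inequality, with high probability this holds for at least $h=\lceil(1-2\varepsilon)J\rceil$ of the points $y$. These points all belong to $Y'$, so any $h$ of them form a clique together with $Y$. Since $h<n$, every simplex in this clique meets $Y$. Therefore $\Delta^*\ge\binom{n+h}h\ge(n/h)^h$. As $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

\subsection{Proof of Theorems \ref{thm:poisson}, \ref{thm:dyadic} and \ref{thm:gauss}: The Limit Laws}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Since $\mu\to\theta$, Lemma \ref{lem:moments} gives $\lambda\asymp\lambda_*$. From $\lambda_*\ge(2\sqrt L)^{-d}$ and $\beta\ge\lambda$ we obtain $\rho=o(1-e^{-\beta})$. By \eqref{eq:pgf} at $z=0$, we have $\Prob(F=0)\ge e^{-\theta}-o(1)$. By Lemmas \ref{lem:boundary} and \ref{lem:nontrivial}, $\Prob(\Delta_Q>1)\sim1-e^{-\beta}$. Both bounds now follow from \eqref{eq:tv}.

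For integer-valued variables, convergence in distribution is equivalent to convergence in total variation. Hence $F\toD\cP(\theta)$ if and only if $\beta\to0$, which by Lemma \ref{lem:nontrivial} means $\lambda_*\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyadic}]
In both parts, Lemma \ref{lem:Phi} a) excludes (R1). Hence $n\to\infty$ and $\lambda\sim\lambda_*$. By Lemma \ref{lem:boundary}, $\Delta_Q$ and $\Delta$ have the same limit law on $\mathbb N\cup\{\infty\}$. For $z\in[0,1]$, the function $x\mapsto(1-z^x)/x$ is continuous on this space and vanishes at infinity.

In part a), \eqref{eq:pgf} and Lemma \ref{lem:critical} give
\[
 \E z^F\to\exp\Big(-\theta e^{-(1+2\gamma)a}\sum_{m\ge0}\frac{(\gamma a)^m}{m!}\big(1-z^{2^m}\big)\Big).
\]
This is the generating function of $\sum_m2^mZ_m$.

In part b), we have $\Prob(\Delta>n)\ge\Prob(\eta(A_0)\ge1)\ge1-e^{-\lambda}\to1$. Thus \eqref{eq:pgf} at $z=0$ gives $\Prob(F=0)\to1$.
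\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We first deal with large intensities. Assume $\lambda_*/n\to0$, which holds in part b) and also if $k\lambda_*\to0$. Put $\lambda_1=e^{16(1+d/n)}\lambda_*$. By Lemma \ref{lem:Phi}, $\Phi(\lambda_1)=e^{o(n+d)}$. The function $\Phi(\lambda)/\lambda^n$ is decreasing. For $\lambda\ge\lambda_1$, Lemmas \ref{lem:moments} and \ref{lem:biased} therefore give
\[
 \frac{\E\Delta^*}\sigma\le(1+o(1))\,e^{7(n+d)}\sqrt{\Phi(\lambda_1)(\lambda_*/\lambda_1)^n}=e^{-(1-o(1))(n+d)} .
\]
The central limit theorem then follows from Lemma \ref{lem:redN}.

\textbf{Part a), sufficiency.} Let $k\lambda_*\to0$ and $\mu\to\infty$. We may assume $\lambda\le\lambda_1$. Then $\Phi(\lambda)\to1$ by Lemma \ref{lem:Phi}, so $\Prob(\Delta^*>1)\le2\,\E[\Delta-1]\to0$. Since $\sigma\to\infty$, Lemma \ref{lem:redN} applies.

\textbf{Part a), necessity.} Suppose that $n\lambda_*\to b\in(0,\infty]$ along a subsequence. By Lemma \ref{lem:Phi} a), we may assume (R2). Whenever $\mu\to\infty$, we eventually have $\lambda\ge\lambda_*$, so
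\[
 \sigma^2\ge(1-o(1))\,\mu\,(1+n\lambda_*).
\]
If $b=\infty$, choose the intensity so that $\mu=\sqrt{n\lambda_*}$. Then $\E|\widetilde F|\le2\mu/\sigma\to0$.

If $b<\infty$, choose it so that $\mu=\sqrt n$. Then $\lambda\sim\lambda_*$, and \eqref{eq:tv} with Lemmas \ref{lem:boundary} and \ref{lem:nontrivial} gives $\dTV(F,\cP(\mu))=O(n^{-1/2})$. Thus $(F-\mu)/\sqrt\mu\toD\cN(0,1)$, while $\liminf\sigma^2/\mu\ge1+b$. In neither case does $\widetilde F$ converge to $\cN(0,1)$.

\textbf{Part b).} Again we may assume (R2), and $\lambda\ge\lambda_*$ eventually. Let $J_*=\sqrt{n\lambda_*e^{d/n}}$. Then $J_*\to\infty$, $J_*=o(n)$ and $T\sim2J_*\log(n/J_*)$. In particular $J_*=o(T)$ and $T=o(n)$.

Pass to a subsequence with $T^{-1}\log\mu\to x\in[0,\infty]$. If $\lambda\ge\lambda_1$ along it, then $x=\infty$ and the claim was proved above. So let $\lambda\le\lambda_1$. Then $J\asymp J_*$, and Lemmas \ref{lem:moments} and \ref{lem:Phi} b) give
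\[
 \log\sigma=\tfrac12\log\mu+o(T).
\]
If $x=\infty$, Lemma \ref{lem:biased} shows that $\log\Delta^*=O(T)$ with high probability, so $\Delta^*/\sigma\to0$ in probability.

If $x<\infty$, then $\log\mu=o(n)$, so $\lambda\sim\lambda_*$ and $J\sim J_*$. Lemma \ref{lem:biased} now gives
\[
 T^{-1}\log(\Delta^*/\sigma)\to\tfrac12(1-x)\quad\text{in probability}.
\]
Both assertions follow from Lemma \ref{lem:redN}.
\end{proof}

\end{document}
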